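# PUNCTURING SPHERICAL CODES

Claude

*Autonomous unpublished manuscript*

*ABSTRACT.* Deleting one letter from all words of a binary code of length $n$ changes its relative distance by $O(1/n)$. This is the second of the three spoiling operations that Manin and Marcolli carried over to spherical codes.

We show that no map of the whole sphere, linear or not, does as well. For fixed $0<\varphi\le\pi/2$ and large $n$, every map $S^{n-1}\to S^{n-2}$ takes some pair of points at angle at least $\varphi$ to a pair at angle at most $\varphi-c\varphi^3$, where $c>0$ is absolute. An explicit discontinuous map shows that the order $\varphi^3$ is exact. When first $n\to\infty$ and then $\varphi\to0$, our two bounds differ by a factor of two. For acute $\varphi$, the loss can tend to zero precisely when the part of the sphere that may be discarded has measure $2^{-o(n)}$.

## 1. Introduction: notation and summary

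**1.1. Puncturing of binary codes.** Write binary words of length $n$ as unit vectors with coordinates $\pm n^{-1/2}$. Deleting a fixed coordinate and rescaling, we get a map $f$ such that

$$\langle f(x),f(y)\rangle\le(1+u)\langle x,y\rangle+u \tag{1.1}$$

for all words $x,y$, with $u=1/(n-1)$. One map serves all codes, no word is discarded, and the loss tends to zero as $n$ grows. This is one of the spoiling operations behind the existence of the asymptotic bound [Man81].

In [ManMar18], Manin and Marcolli propose a spherical analog: project a code onto a hyperplane and normalise its vectors. We ask how good this operation is, and how good any replacement for it can be.

**1.2. Spherical codes and their puncturings.** A *$\varphi$–code* is a subset of $S^{n-1}\subset\mathbf R^n$ whose distinct points make angles at least $\varphi$. Its largest possible cardinality is $M(n,\varphi)$. We write $\sigma$ for the uniform probability measure on a sphere.

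**1.2.1. Definition.** *A $(\varphi,\psi)$–puncturing with defect $\delta$ is a map $f:D\to S^{n-2}$, defined on a Borel set $D\subset S^{n-1}$ with $\sigma(D)\ge1-\delta$, that takes pairs at angle $\ge\varphi$ to pairs at angle $\ge\psi$. Let $\psi_n(\varphi,\delta)$ be the supremum of the possible $\psi$. If $\delta=0$, we take $D=S^{n-1}$ and omit $\delta$.*

No regularity of $f$ is assumed. A puncturing without defect takes every $\varphi$–code to a $\psi$–code of the same size. One with defect $\delta$ keeps a fraction at least $1-\delta$ of any code, once the code is suitably rotated.

It is convenient to rescale the two spheres to the radii

$$r=1/\sin(\varphi/2),\qquad s=1/\sin(\psi/2).$$

Code points then become centres of non–overlapping unit balls, and the condition on $f$ reads

$$|x-x'|\ge2\ \Longrightarrow\ |f(x)-f(x')|\ge2. \tag{1.2}$$

We measure the loss by the infimum of $s^2-r^2$, that is, by

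$$h_n(\varphi,\delta):=\frac1{\sin^2(\psi_n(\varphi,\delta)/2)}-\frac1{\sin^2(\varphi/2)}.$$

**1.3. Summary of results.** For each $0<\varphi\le\pi/2$, Theorem 3.4.2 gives

$$\frac1{10}\le\frac{1+3\cos\varphi}{2(5-\cos\varphi)}\le\liminf_{n\to\infty}h_n(\varphi)\le\limsup_{n\to\infty}h_n(\varphi)\le2. \tag{1.3}$$

Thus removing a single dimension costs an angle of order $\varphi^3$, however large $n$ is. For kissing configurations, where $\varphi=60^\circ$, all limit points of $\psi_n$ lie between $48.1^\circ$ and $57.9^\circ$.

As $\varphi\to0$, the lower bound improves to $1-o(1)$ (Theorem 3.5.2). All limit points of $\varphi-\psi_n(\varphi)$ then lie between $(\frac18-o(1))\varphi^3$ and $(\frac14+o(1))\varphi^3$.

For fixed acute $\varphi$, Theorem 3.4.2 also determines the loss with defect $2^{-\beta n}$, up to factors independent of $\beta$.

One may instead let $f$ depend on the code and require (1.1) for all its pairs. For antipodal codes, the projection of [ManMar18] along the best line is then exactly optimal (Theorem 2.2.1). For maximal codes of fixed acute angle, $u$ cannot tend to zero.

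These are statements about operations on codes. They do not decide whether $M(n,\varphi)\le M(n-1,\varphi-o(1))$ holds for some other reason. We also do not determine the limit of $h_n(\varphi)$, or show that it exists.

**1.4. Earlier work.** Puncturings without defect are homomorphisms between Borsuk graphs. Adams, Elchesen, Mallick and Moy [AEMM25] proved that none exists when $\varphi<\pi$ and $\psi>2\pi/3$. This says nothing in the range $\varphi\le\pi/2$. Lim, Mémoli and Wang [LiMeWa26] showed that such homomorphisms respect normalised cap volumes. In codimension one and at a fixed angle, this forces only a loss that tends to zero. Polyanskiy [Po15] studied the corresponding maps of Hamming spaces by isodiametric and semidefinite bounds.

The obstruction found here is of another kind, since it almost disappears when a set of exponentially small measure is removed. We use the volume comparison as a first step (Lemma 3.2.1). We then attach a convex body to each small cap and apply the Borsuk–Ulam and Blaschke–Santaló theorems to these bodies.

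**1.5. Plan of the paper.** Section 2 treats the linear operation and constructs the nonlinear one. Section 3 proves the lower bounds.

## 2. Linear and nonlinear spoiling operations

**2.1. The topological input.** We use the Borsuk–Ulam theorem for maps that need not be continuous. The smoothing argument is standard, cf. [DuSch81].

**2.1.1. Lemma.** *For any map $b:S^{n-1}\to\mathbf R^{n-1}$ and any $\varepsilon>0$, there are $a,a'$ with $|a+a'|\le\varepsilon$ and $\langle b(a),b(a')\rangle\ge0$.*

**Proof.** Take a finite continuous partition of unity $(\chi_i)$, with $\chi_i$ supported within distance $\varepsilon/2$ of a point $a_i$. The map $F=\sum\chi_i\,b(a_i)$ is continuous, so $F(z)=F(-z)$ for some $z$. Hence

$$\sum_{i,j}\chi_i(z)\chi_j(-z)\langle b(a_i),b(a_j)\rangle=|F(z)|^2\ge0.$$

Some term with positive weight has a non–negative scalar product.

**2.2. The linear operation.** Let $n\ge2$, and let $X\subset S^{n-1}$ be a finite set whose convex hull contains $0$ in its interior. Put

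$$t(X)=\min_{|e|=1}\ \max_{x\in X}\ \langle x,e\rangle\in(0,1).$$

This is the radius of the largest ball about $0$ in the convex hull.

**2.2.1. Theorem.** *If a map $f:X\to S^{n-2}$ satisfies (1.1) on $X$ with $u\ge0$, then*

$$u\ge\frac{t(X)^2}{1-t(X)^2}.$$

*If $X=-X$, then this value of $u$ is attained by a normalised orthogonal projection.*

**Proof.** Write $t=t(X)$. For each unit vector $a$, choose a convex combination $ta=\sum_x\lambda_x(a)x$, and put $b(a)=\sum_x\lambda_x(a)f(x)$. Inequality (1.1) also holds for $x=y$, so averaging gives

$$\langle b(a),b(a')\rangle\le(1+u)t^2\langle a,a'\rangle+u.$$

Lemma 2.1.1, with $\varepsilon\to0$, yields $u\ge(1+u)t^2$.

If $X=-X$, choose a unit vector $e$ with $|\langle x,e\rangle|\le t$ on $X$. Let $P$ be the projection onto $e^\perp$, and put $f(x)=Px/|Px|$. Then

$$(1-t^2)|f(x)+f(y)|^2\le|Px||Py|\,|f(x)+f(y)|^2=|Px+Py|^2-(|Px|-|Py|)^2\le|x+y|^2.$$

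This is (1.1) with $1+u=1/(1-t^2)$.

**2.2.2. Example.** For the cube, $t(X)=n^{-1/2}$, and we recover $u=1/(n-1)$.

Now let $\varphi<\pi/2$, and let $X$ be a $\varphi$–code to which no point can be added. Then $t(X)\ge\cos\varphi$, so $u\ge\cot^2\varphi$ in every dimension. For $\varphi\le\pi/3$, inequality (1.1) then gives no information about pairs at angle $\varphi$.

**2.2.3. Remark.** The computation in Lemma 2.5.2 of [ManMar18] follows one pair of code points, while other pairs may come closer. In particular, the numerical spoiling $[n,k,\cos\varphi]\mapsto[n-1,k-1,\cos\varphi]$ of Lemma 2.8.1 (iii) there cannot hold as stated. It would give $M(3,\varphi)\le2M(2,\varphi)$, whereas these numbers grow like $\varphi^{-2}$ and $\varphi^{-1}$.

**2.3. A nonlinear operation.** The idea is to overwrite a block of coordinates in which the point is small, and to record which block was used.

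Fix integers $k\ge1$ and $N>r^2$, and let $n\ge(N+1)(N+k)$. Write a point of $rS^{n-1}$ as

$$x=(x_0,x_1,\dots,x_N,x_*),\qquad x_0,\dots,x_N\in\mathbf R^{N+k}.$$

Let $j=j(x)$ be the first index in $\{1,\dots,N\}$ minimising $|x_j|$. Then $|x_j|^2\le r^2/N$. Denote by $e_1,\dots,e_N$ the standard basis of $\mathbf R^N$.

**2.3.1. Definition.** *For $h>0$, put*

$$F_h(x)=\Big(\sqrt{h+|x_j|^2}\;e_j,\ x_1,\dots,x_{j-1},\,x_0,\,x_{j+1},\dots,x_N,\ x_*\Big)\in\mathbf R^{n-k}.$$

For $\beta>0$, define $\tau\in(0,r)$ by

$$\tau^2=(1-4^{-\beta})r^2. \tag{2.1}$$

Recall that a cap of fixed angular radius $\theta<\pi/2$ has measure $(\sin\theta+o(1))^n$. So the cap $\langle x,a\rangle\ge\tau$ of $rS^{n-1}$, where $|a|=1$, has measure $2^{-\beta n+o(n)}$.

**2.3.2. Lemma.** *For $0<\varphi<\pi$ and $\beta>0$,*

$$\limsup_n h_n(\varphi)\le2,\qquad\limsup_n h_n(\varphi,2^{-\beta n})\le2\tau^2.$$

**Proof.** Take $k=1$. We have $|F_h(x)|^2=r^2+h$, and

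$$|F_h(x)-F_h(x')|^2\ge\begin{cases}|x-x'|^2-4r^2/N&\text{if }j(x)=j(x'),\\ 2h+|x_*-x'_*|^2&\text{otherwise.}\end{cases}$$

For $h=2$, it follows that $(1-r^2/N)^{-1/2}F_h$ satisfies (1.2) on the whole sphere.

Next let $\tau<t<r$ and $h=2t^2$, and let $D$ be the set where $|x_0|^2+\dots+|x_N|^2\le t^2$. On $D$ we have $|x-x'|^2\le2h+|x_*-x_*'|^2$, so the rescaled map satisfies (1.2) there.

Fix $t'\in(\tau,t)$. Choose a fine net on the unit sphere of the space of the first $N+1$ blocks. The caps $\langle x,a\rangle\ge t'$, with $a$ in this net, cover the complement of $D$. Their number does not depend on $n$, so $\sigma(D)\ge1-2^{-\beta n}$ for large $n$.

In both cases $s^2=(r^2+h)/(1-r^2/N)$. Let $n\to\infty$, then $N\to\infty$ and $t\to\tau$.

The same proof removes any number $k=o(n)$ of dimensions, since the net then has $e^{o(n)}$ points.

## 3. Lower bounds for the loss

**3.1. Conventions.** Fix $s\ge r\ge\sqrt2$ and put $m=n-1$. Suppose that, for infinitely many $n$, there are a Borel set $D\subset rS^{n-1}$ and a map $f:D\to sS^{m-1}$ satisfying (1.2). We will bound $s$ from below. The assumption $s\ge r$ is harmless, because dilating the target preserves (1.2).

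Cut $D$ into finitely many Borel cells of diameter at most $1/(2n)$. On each cell, replace $f$ by its value at one point of the cell. The new map is Borel and satisfies

$$|x-x'|\ge2+1/n\ \Longrightarrow\ |f(x)-f(x')|\ge2. \tag{3.1}$$

Only this property is used below.

All real parameters stay fixed as $n\to\infty$. The terms $o(1)$ are uniform in the sets and vectors involved. "With high probability" means with probability $1-o(1)$. All sets are Borel, and a random point of a set is uniformly distributed.

For $K\subset\mathbf R^d$, write $|K|$ for its volume, $\mathrm{vr}(K)$ for the radius of the ball of equal volume, and $b_K$ for its centroid. For $S\subset rS^{n-1}$, put

$$\mathrm{rad}(S)=r\,\sigma(S)^{1/n},\qquad\widetilde S=\{\lambda x:\ x\in S,\ 1-1/n\le\lambda\le1\}.$$

Then $\mathrm{vr}(\widetilde S)=\mathrm{rad}(S)+o(1)$.

If $S\subset D$ has positive measure, let $Q(S)$ be the mean of $f$ on $S$. Let $V(S)$ be the mean of $|f-Q(S)|^2$, so that $V(S)=s^2-|Q(S)|^2$.

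**3.2. Three volume estimates.**

**3.2.1. Lemma.** *a) For fixed $\lambda>1$, the preimage $U$ of any ball of radius $\lambda$ has $\mathrm{rad}(U)\le\lambda+o(1)$.*

*b) Let $v>1$, and let $S\subset D$ have $\mathrm{rad}(S)^2\ge v$. Then a random $x\in S$ satisfies $|f(x)-Q(S)|^2\ge v-o(1)$ with high probability. In particular, $V(S)\ge v-o(1)$.*

**Proof.** By (3.1), the preimage $U_0$ of an open unit ball has diameter at most $2+1/n$. The Euclidean isodiametric inequality for $\widetilde U_0$ gives $\mathrm{rad}(U_0)\le1+o(1)$.

Rogers [Ro63] proved that, for $m\ge9$ and $1<\lambda<m$, a ball of radius $\lambda$ in $\mathbf R^m$ can be covered by $O(m^{5/2}\lambda^m)$ unit balls. Using balls of radius $1-1/m$, we get a cover by $e^{o(n)}\lambda^n$ open unit balls. This proves a).

For b), apply a) to balls about $Q(S)$ with $1<\lambda^2<v$. Their preimages contain an exponentially small fraction of $S$.

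**3.2.2. Lemma.** *Let $P$ be the orthogonal projection along a unit vector $a$. For sets $S,S'\subset rS^{n-1}$ of positive measure, independent random points $x\in S$, $x'\in S'$ satisfy, with high probability,*

$$|P(x-x')|^2\ge\mathrm{rad}(S)^2+\mathrm{rad}(S')^2-o(1).$$

**Proof.** We may replace $S,S'$ by $\widetilde S,\widetilde S'$. The cylinder $C=\{z:|Pz|\le d,\ |\langle z,a\rangle|\le2r\}$ has $\mathrm{vr}(C)=d+o(1)$.

By the Riesz rearrangement inequality ([LiLo01], Theorem 3.7), the probability that $x-x'\in C$ does not decrease if all three sets are replaced by balls about $0$ of the same volumes. For independent random points of balls of radii $\lambda,\lambda'\le r$, the squared distance is $\lambda^2+\lambda'^2+o(1)$ with high probability. The claim follows.

The next lemma is a version for sets of Fathi's symmetrised Talagrand inequality [Fa18]. We derive it from the functional Santaló inequality in Lehec's form [Le09]: if $F,G\ge0$ on $\mathbf R^d$ satisfy $F(x)G(y)\le e^{-\langle x,y\rangle}$ for all $x,y$, and $F$ has barycentre $0$, then $\int F\int G\le(2\pi)^d$.

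**3.2.3. Lemma.** *Let $K,L\subset\mathbf R^d$ have positive volume and lie in a ball about $0$ of fixed radius $\Lambda$. Then, as $d\to\infty$,*

$$\sup_{x\in K,\ y\in L}\langle x,y\rangle\ge\langle b_K,b_L\rangle+\mathrm{vr}(K)\,\mathrm{vr}(L)-o(1).$$

**Proof.** Put $c=\sup\langle x,y\rangle-\langle b_K,b_L\rangle+1/d>0$, and

$$L'=\{y\in L:\ \langle b_K,y-b_L\rangle\ge-1/d\}.$$

The function $\langle b_K,y-b_L\rangle$ has mean zero on $L$ and is at most $2\Lambda^2$. Hence $|L'|\ge|L|/(1+2d\Lambda^2)$.

On $K\times L'$ we have $\langle x-b_K,y\rangle\le c$. Apply the Santaló inequality to $F=\mathbf 1_{K-b_K}$ and $G=e^{-d}\mathbf 1_{(d/c)L'}$. It gives $|K||L'|\le(2\pi ec/d)^d$. The unit ball $B^d$ satisfies $|B^d|^{2/d}\sim2\pi e/d$, so $\mathrm{vr}(K)\mathrm{vr}(L)\le c+o(1)$.

**3.3. Convex bodies attached to caps.** Call $t\in(0,r)$ *admissible* if, for large $n$, the set $D$ contains at least half of the measure of every cap $\langle x,a\rangle\ge t$. Without defect, every $t$ is admissible. With defect $2^{-\beta n}$, every $t<\tau$ is admissible.

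Fix an admissible $t$, and put

$$\rho^2=r^2-t^2,\qquad A_a=\{x\in D:\langle x,a\rangle\ge t\}.$$

Then $\mathrm{rad}(A_a)=\rho+o(1)$. In this subsection, $v$ is a number with

$$v>1,\qquad vs^2<\rho^4. \tag{3.2}$$

Since $s>\rho$, this implies $v<\rho^2$.

Let $T(y)\subset\mathbf R^m$ be the set of points within distance $\sqrt v$ of the ray $\mathbf R_+y$. For $p\in\mathbf R^m$, put

$$S_a(p)=\{x\in A_a:\ p\in T(f(x))\}.$$

**3.3.1. Definition.** *The point $p$ is $a$–heavy if $\mathrm{rad}(S_a(p))^2\ge v$. The body $K_a$ is the closed convex hull of the $a$–heavy points.*

**3.3.2. Lemma.** *a) If $p$ is $a$–heavy and $|p|^2>v$, then $S=S_a(p)$ satisfies*

$$\langle p,Q(S)\rangle\ge s\sqrt{|p|^2-v},\qquad|p|^2\,V(S)\le vs^2. \tag{3.3}$$

*b) For large $n$, the body $K_a$ contains the ball of radius $\sqrt v$ about $0$ and lies in the ball of radius $s+o(1)$. Moreover, $\mathrm{vr}(K_a)\ge\rho-o(1)$.*

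**Proof.** When $|p|^2>v$ and $|y|=s$, the condition $p\in T(y)$ means that $\langle p,y\rangle\ge s\sqrt{|p|^2-v}$. Averaging over $S$ gives the first inequality. By Cauchy–Schwarz, $|p|^2|Q(S)|^2\ge s^2(|p|^2-v)$, which is the second one.

If $|p|^2\le v$, then $S_a(p)=A_a$, so $p$ is heavy. Every other heavy point has $|p|\le s+o(1)$, by (3.3) and Lemma 3.2.1.

To bound the volume, put $K'=(1+1/m)K_a$. We estimate in two ways the measure of the set of pairs $(x,p)\in A_a\times\partial K'$ with $p\in T(f(x))$.

Fix $x$. Each ray in the direction $f(x)$ that starts in the ball of radius $\sqrt v$ meets $\partial K'$ inside $T(f(x))$. Projecting along $f(x)$, we see that $\partial K'\cap T(f(x))$ has area at least $v^{(m-1)/2}|B^{m-1}|$.

Now fix $p\in\partial K'$. It lies outside $K_a$, so it is not heavy, and $\sigma(S_a(p))<(v/r^2)^{n/2}$. By Fubini's theorem,

$$\sigma(A_a)\,v^{(m-1)/2}|B^{m-1}|\le(v/r^2)^{n/2}\,\mathrm{area}(\partial K').$$

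Since $K'$ is convex and contains the unit ball, $\mathrm{area}(\partial K')\le m|K'|\le em|K_a|$. Taking $m$–th roots completes the proof.

The next statement is the only place where the drop in dimension matters.

**3.3.3. Proposition.** *Assume (3.2). For large $n$, there are a unit vector $a$ and sets $S_\pm\subset D$ such that $\mathrm{rad}(S_\pm)^2\ge v$, $\ \pm\langle x,a\rangle\ge t-o(1)$ on $S_\pm$, and*

$$\langle Q(S_+),Q(S_-)\rangle\ge\rho^2-\frac{vs^2}{\rho^2}-o(1),\qquad V(S_\pm)\le\frac{vs^4}{\rho^4}+o(1). \tag{3.4}$$

**Proof.** Apply Lemma 2.1.1 to the centroids of the bodies $K_a\subset\mathbf R^{n-1}$. We get $a,a'$ with $|a+a'|\le1/n$ for which the two centroids have a non–negative scalar product.

The supremum of a bilinear form does not change on passing to closed convex hulls. So Lemmas 3.2.3 and 3.3.2 give an $a$–heavy point $p_+$ and an $a'$–heavy point $p_-$ with

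$$\langle p_+,p_-\rangle\ge\rho^2-o(1).$$

Put $S_+=S_a(p_+)$ and $S_-=S_{a'}(p_-)$. Since $|p_\pm|\le s+o(1)$, we have $|p_\pm|^2\ge\rho^4/s^2-o(1)>v$. The bound on $V(S_\pm)$ now follows from (3.3).

Next put

$$q_\pm=Q(S_\pm)/s,\quad\lambda_\pm=\langle p_\pm,q_\pm\rangle,\quad z_\pm=\lambda_\pm q_\pm,\quad B=\lambda_+^2+\lambda_-^2,\quad\kappa=v/\rho^2<1.$$

By (3.3), $\lambda_\pm\ge\sqrt{|p_\pm|^2-v}$. Thus $\lambda_\pm$ are bounded away from zero, and they are bounded above. Expanding the non–negative expression

$$\frac{|(1-\kappa)(p_++p_-)-(z_++z_-)|^2}{2(1-\kappa)}+\frac{|(1+\kappa)(p_+-p_-)-(z_+-z_-)|^2}{2(1+\kappa)},$$

we find

$$0\le|p_+|^2+|p_-|^2-2\kappa\langle p_+,p_-\rangle-2B+\frac{|z_+|^2+|z_-|^2+2\kappa\langle z_+,z_-\rangle}{1-\kappa^2}.$$

Here $|p_+|^2+|p_-|^2\le2v+B$ and $2\kappa\langle p_+,p_-\rangle\ge2v-o(1)$. Lemma 3.2.1 gives $|z_+|^2+|z_-|^2\le B(1-v/s^2)+o(1)$. Therefore

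$$2\kappa\lambda_+\lambda_-\langle q_+,q_-\rangle\ge B\,(v/s^2-\kappa^2)-o(1).$$

The last bracket is positive by (3.2), and $B\ge2\lambda_+\lambda_-$. Hence $\langle q_+,q_-\rangle\ge\rho^2/s^2-v/\rho^2-o(1)$, as required.

**3.4. The small angle range $0<\varphi\le\pi/2$.** We compare (3.4) with an average of scalar products, as in the bounds of Blichfeldt and Plotkin.

**3.4.1. Lemma.** *If $t$ is admissible and $t^2\le1/2$, then*

$$s^2-r^2\ge t^2\,\frac{r^2-2+t^2}{r^2+2-3t^2}.$$

**Proof.** Let $v>2-2t^2$, so that $v>1$. We claim that

$$s^2(\rho^2+v)\ge\rho^2(\rho^2+2). \tag{3.5}$$

If $vs^2\ge\rho^4$, this follows from $s^2\ge2$.

Otherwise take $S_\pm$ from Proposition 3.3.3. By Lemma 3.2.2, independent random points $x_\pm\in S_\pm$ satisfy $|x_+-x_-|^2\ge4t^2+2v-o(1)$ with high probability. Since $4t^2+2v>4$, condition (3.1) gives $\langle f(x_+),f(x_-)\rangle\le s^2-2$ with high probability. Taking the mean, we get

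$$\langle Q(S_+),Q(S_-)\rangle\le s^2-2+o(1).$$

Together with (3.4), this proves (3.5). Now let $v\to2-2t^2$ and substitute $\rho^2=r^2-t^2$.

**3.4.2. Theorem.** *a) The inequalities (1.3) hold for every $0<\varphi\le\pi/2$.*

*b) Let $0<\varphi<\pi/2$ and $\beta>0$, and put $\tau^2=(1-4^{-\beta})/\sin^2(\varphi/2)$. Then*

$$\frac{\cos\varphi}{2-\cos\varphi}\min\{\tau^2,\tfrac12\}\le\liminf_n h_n(\varphi,2^{-\beta n})\le\limsup_n h_n(\varphi,2^{-\beta n})\le2\min\{\tau^2,1\}.$$

*c) Let $0<\varphi<\pi/2$ and $0\le\delta_n<1$. Then $(\varphi,\varphi-o(1))$–puncturings with defects $\delta_n$ exist if and only if $\delta_n=2^{-o(n)}$.*

**Proof.** The upper bounds follow from Lemma 2.3.2. For the lower bounds, use Lemma 3.4.1 with $r^2=2/(1-\cos\varphi)$. In a), take $t^2=1/2$. In b), let $t^2$ increase to $\min\{\tau^2,1/2\}$, and note that

$$\frac{r^2-2+t^2}{r^2+2-3t^2}\ge\frac{r^2-2}{r^2+2}=\frac{\cos\varphi}{2-\cos\varphi}.$$

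For c), suppose first that $\delta_n=2^{-o(n)}$. Then the upper bound in b) applies for every $\beta>0$, and $\tau\to0$ as $\beta\to0$. Otherwise $\delta_n\le2^{-\beta n}$ along a subsequence, for some $\beta>0$, and the lower bound applies.

Thus arguments about the asymptotic bound may still use an almost lossless puncturing, provided that they discard a small fraction of each code.

**3.5. The limit $\varphi\to0$.** The lower bound in (1.3) tends to $1/2$. To double it, we show that when Lemma 3.2.1 b) is nearly an equality, the image of $S$ nearly fills a sphere about $Q(S)$.

**3.5.1. Lemma.** *For each $\varepsilon\in(0,1)$ there are $v\in(1,2)$ and $\gamma>0$, depending only on $\varepsilon$, such that the following holds for large $n$. If $S\subset D$ has $\mathrm{rad}(S)^2\ge v$ and $V(S)\le v+\gamma$, then*

$$G=\{e\in S^{m-1}:\ \mathrm{dist}(Q(S)+\sqrt v\,e,\ f(S))<\varepsilon\}$$

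*has measure greater than $1/2$.*

**Proof.** Put

$$w=\varepsilon^2/100,\qquad\eta=w\varepsilon^2/8,\qquad v=2-w-\eta.$$

The number $\gamma$ will be small in terms of $\varepsilon$, and all constants in $O(\cdot)$ are absolute. Write $y=f(x)-Q(S)$.

By Lemma 3.2.1 b) and Markov's inequality, at least a third of $S$ satisfies $v-\gamma\le|y|^2\le v+2\gamma$. Call this part $S_0$. Suppose that $\sigma(G)\le1/2$. We will find two subsets of $S_0$ that contradict Lemma 3.2.3.

*Step 1: small pieces of the image have large preimages.* Define $\theta<\pi/2$ by $\sin^2\theta=w/v$. Choose a random $x\in S_0$, and then a random unit vector $e$ in the cap of angular radius $\theta$ about $y/|y|$. This cap has measure $\omega=(w/v+o(1))^{n/2}$. The point $z=\sqrt{v-w}\,e$ satisfies

$$|y-z|\le\sqrt w+\gamma. \tag{3.6}$$

Let $W$ be the closure of the set of possible values of $e$. Each such value has $|\sqrt v\,e-y|\le2\sqrt w+\gamma\le\varepsilon/4$. So $W$ is at distance at least $\varepsilon/2$ from the complement of $G$.

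Lévy's inequality [MiSch86] says that the points of $S^{m-1}$ at distance $\ge d$ from a set of measure $\ge1/2$ have measure at most $e^{-d^2(m-2)/2}$. Thus $\sigma(W)\le e^{-\varepsilon^2n/8+o(n)}$.

Given $e$, the point $x$ is uniform on the set $S_e$ of those $x\in S_0$ for which $y$ makes an angle at most $\theta$ with $e$. The density of $e$ is $\sigma(S_e)/(\omega\,\sigma(S_0))$. With probability at least $1-1/n$, this density is at least $1/(n\sigma(W))$. So, with high probability,

$$\mathrm{rad}(S_e)^2\ge we^{\varepsilon^2/4}-o(1)\ge w+2\eta. \tag{3.7}$$

*Step 2: two typical pieces are close to each other.* Fix a unit vector $g$. Those $y$ with $|y|^2\le v+2\gamma$ and $\langle y,g\rangle\ge2\sqrt\gamma$ lie in a ball of radius $\sqrt{v-2\gamma}$. By Lemma 3.2.1 a), $|\langle y,g\rangle|\le2\sqrt\gamma$ with high probability. The component of $z$ orthogonal to $y$ has a uniform direction, so also $\langle z,g\rangle=O(\sqrt\gamma)$ with high probability.

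Take an independent copy $(x',y',e',z')$. With high probability, all of the following hold:

- the bound (3.7), for both $e$ and $e'$;
- the products $\langle y,z'\rangle$, $\langle z,y'\rangle$ and $\langle z,z'\rangle$ are $O(\sqrt\gamma)$;
- $\langle x,x'\rangle\le r^2-v+o(1)$, by Lemma 3.2.2.

Fix $e,e'$ for which these events have conditional probability $1-o(1)$. Let $U\subset S_e$ be the part where the bound on $\langle y,z'\rangle$ holds, and define $U'\subset S_{e'}$ likewise. Both parts have relative measure $1-o(1)$.

For all $x\in U$ and $x'\in U'$, (3.6) gives

$$\langle y,y'\rangle=\langle y-z,y'-z'\rangle+\langle y,z'\rangle+\langle z,y'\rangle-\langle z,z'\rangle\ge-w-O(\sqrt\gamma).$$

Hence

$$|y-y'|^2\le2v+2w+O(\sqrt\gamma)=4-2\eta+O(\sqrt\gamma)<4,$$

if $\gamma$ is small enough. By (3.1), $\langle x,x'\rangle\ge r^2-2-o(1)$ on all of $U\times U'$.

*Step 3: the contradiction.* The mean of $\langle x,x'\rangle$ over $U\times U'$ is at most $r^2-v+o(1)$. Apply Lemma 3.2.3 to $\widetilde U$ and $-\widetilde U'$ in $\mathbf R^n$. By (3.7), we obtain

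$$2-r^2\ge(v-r^2)+(w+2\eta)-o(1)=2-r^2+\eta-o(1).$$

This is false for large $n$.

**3.5.2. Theorem.** *We have*

$$\liminf_{\varphi\to0}\ \liminf_{n\to\infty}\ h_n(\varphi)\ge1.$$

*Consequently, as $\varphi\to0$, all limit points of the sequence $\varphi-\psi_n(\varphi)$ lie between $(\frac18-o(1))\varphi^3$ and $(\frac14+o(1))\varphi^3$.*

**Proof.** Fix $\varepsilon\in(0,1)$, take $v,\gamma$ from Lemma 3.5.1, and put $t=1+\varepsilon$. In the setting of sec. 3.1, without defect, we may assume that $s^2\le r^2+1$. If $r$ is large in terms of $\varepsilon$, then (3.2) holds and $vs^4/\rho^4<v+\gamma$.

Lemma 3.5.1 therefore applies to both sets $S_\pm$ of Proposition 3.3.3. Write $Q_\pm=Q(S_\pm)$. The two sets $G$ have a common element $e$. So there are $x_\pm\in S_\pm$ with

$$|f(x_\pm)-Q_\pm-\sqrt v\,e|<\varepsilon.$$

Since $|x_+-x_-|\ge2t-o(1)$, condition (3.1) gives $|Q_+-Q_-|\ge2-2\varepsilon$.

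On the other hand, Lemma 3.2.1 gives $|Q_\pm|^2\le s^2-v+o(1)$. With (3.4), this yields

$$|Q_+-Q_-|^2\le2(s^2-\rho^2)(1+v/\rho^2)+o(1).$$

Thus

$$s^2-r^2\ge\frac{2(1-\varepsilon)^2}{1+2/\rho^2}-(1+\varepsilon)^2.$$

Letting $r\to\infty$ and then $\varepsilon\to0$ proves the first assertion.

Finally, if $\sin^{-2}(\psi/2)=\sin^{-2}(\varphi/2)+h$ with $h$ bounded, then $\varphi-\psi=(h/8+o(1))\varphi^3$. The second assertion follows from the first and Lemma 2.3.2.

## References

[AEMM25] H. Adams, A. Elchesen, S. Mallick, M. Moy. *Anti–Vietoris–Rips metric thickenings and Borsuk graphs.* arXiv:2503.08862.

[DuSch81] L. Dubins, G. Schwarz. *Equidiscontinuity of Borsuk–Ulam functions.* Pacific J. Math. 95 (1981), 51–59.

[Fa18] M. Fathi. *A sharp symmetrized form of Talagrand's transport–entropy inequality for the Gaussian measure.* Electron. Commun. Probab. 23 (2018).

[Le09] J. Lehec. *A direct proof of the functional Santaló inequality.* C. R. Math. Acad. Sci. Paris 347 (2009), 55–58.

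[LiLo01] E. H. Lieb, M. Loss. *Analysis.* 2nd edition, AMS, 2001.

[LiMeWa26] S. Lim, F. Mémoli, Q. Wang. *Gromov–Hausdorff distances between spheres: asymptotics and Vietoris–Rips coindex bounds.* arXiv:2609.07778.

[Man81] Yu. I. Manin. *What is the maximum number of points on a curve over $\mathbf F_2$?* J. Fac. Sci. Univ. Tokyo, Sect. IA, 28 (1981), 715–720.

[ManMar18] Yu. I. Manin, M. Marcolli. *Asymptotic bounds for spherical codes.* arXiv:1801.01552.

[MiSch86] V. D. Milman, G. Schechtman. *Asymptotic theory of finite dimensional normed spaces.* Lecture Notes in Math. 1200, Springer, 1986.

[Po15] Y. Polyanskiy. *On metric properties of maps between Hamming spaces and related graph homomorphisms.* arXiv:1503.02779.

[Ro63] C. A. Rogers. *Covering a sphere with spheres.* Mathematika 10 (1963), 157–164.
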